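# Growth of the Number of Local Minima in Switching-Time Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how many local minima the cost of a two-mode switched system can have as a function of its $N$ switching times, when the system and the horizon stay the same and $N$ grows. For each integer $r\ge2$ we construct two nilpotent linear modes and a linear running cost having at least $r^N$ local minima for every $N$. These minima are nondegenerate and suboptimal. They remain strict local minima when any number of additional switches is allowed, so mode insertion does not remove them. For nilpotent linear modes with a linear running cost, the growth is at most exponential. For real-analytic modes no bound exists: the number of such minima can exceed any prescribed sequence for infinitely many $N$. If additional switches are not allowed, exponential growth occurs already in the plane, whereas scalar analytic systems with bounded trajectories admit only polynomial growth.**

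## I. Introduction

A switched system with two modes is governed by an equation of the form

$$\dot x(t)=f_{u(t)}(x(t)),\qquad u(t)\in\{+,-\},\tag{1}$$

where $x(t)\in\mathbb R^n$ and the schedule $u$ is piecewise constant. Once the initial mode is chosen, a schedule is a vector of switching times, and a cost on the trajectory becomes a smooth function of that vector.

Egerstedt, Wardi and Delmotte [8] expressed the gradient of this function through a single costate and applied steepest descent to it. They also showed that the same costate gives the effect of inserting a short arc of another mode, so that the number of switches can be increased during the optimization. Insertion underlies many later scheduling algorithms [4], [5], [13], and second-order methods have been developed for a fixed sequence of modes [12]. The guarantees for these methods are local. Ref. [8] observes that a large number of switching times adds little to the work of computing the gradient. This leaves open what it does to the number of points at which descent can stop, and whether insertion keeps that number small.

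We answer these questions in the worst case, for one system on one horizon. Call a schedule a *trap* if it is a nondegenerate local minimum in its own switching times and also a strict local minimum among all schedules. We prove the following.

- Two linear modes with a linear running cost can have $r^N$ suboptimal traps with $N$ switches, for every $N$, with all arcs of length at least $c/N$ (Proposition 2.1). In the example, every product of $D=4r+4$ mode matrices vanishes. No system of this kind has more than $(D-1)^N$ strict local minima (Proposition 2.2). The largest base of growth thus lies between $D/4-1$ and $D-1$.
- With analytic modes, the number of suboptimal traps can exceed any prescribed sequence for infinitely many $N$ (Proposition 3.1).
- If only the existing switching times may move, two constant vector fields in the plane with a polynomial cost already give $r^N$ local minima. Scalar analytic systems with bounded trajectories give only polynomially many (Propositions 4.1 and 4.2).

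The closest earlier results known to us come from quantum control. You and Wu [14] obtain exponentially many local minima for parametrized circuits, with a state dimension that grows with the number of parameters. Day et al. [6] give numerical evidence of exponentially many bang-bang protocols that are locally optimal under flips on a time grid. In geometric control, Zelikin, Lokutsievskii and Hildebrand [15] found chaotic infinite switching sequences in optimal syntheses with a triangle of controls. We know of no earlier proof of exponential growth for a fixed two-mode system on a fixed horizon. The difficulty is that the arcs must shrink as $N$ grows, so a cost with finitely many wells at fixed positions does not suffice. Our costs place their wells at a scale chosen by the schedule itself.

Several ideas are borrowed. The parabolic arcs are those of Fuller's problem [9], and the passage to linear modes is Carleman linearization, as in [11]. Coding solutions by sequences of wells is in the spirit of [3]. Our results also parallel the counting of periodic orbits, where algebraic arguments give exponential bounds [1], while smooth and even analytic maps allow arbitrarily fast growth [10], [2].

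Section II formulates the problem and treats linear modes. Section III treats analytic modes, Section IV examines the state dimension, and Section V lists open questions.

## II. Problem Formulation and Linear Modes

Fix continuously differentiable $f_\pm$ and $L$, and an initial state $x_0$. The cost of a schedule is

$$J=\int_0^1L(x(t))\,dt.\tag{2}$$

Let $\Delta_N=\{\tau:0<\tau_1<\dots<\tau_N<1\}$, and put $\tau_0=0$ and $\tau_{N+1}=1$. *Arc $i$* is the interval $(\tau_i,\tau_{i+1})$. It carries the mode $+$ for even $i$ and the mode $-$ for odd $i$. We write $J_N(\tau)$ for the resulting cost, and $\nu(N)$ for the number of strict local minimizers of $J_N$ in $\Delta_N$. Proposition 2.1 of [8] states that

$$\frac{\partial J_N}{\partial\tau_i}=(-1)^{i+1}p(\tau_i)^T\big(f_+(x(\tau_i))-f_-(x(\tau_i))\big),\tag{3}$$

where $\dot p=-(\partial f_u/\partial x)^Tp-(\partial L/\partial x)^T$ and $p(1)=0$.

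To account for all insertions at once, we use *relaxed schedules*. These are measurable functions $v:[0,1]\to[-1,1]$, identified when equal almost everywhere. They act by $\dot x=v_+f_+(x)+v_-f_-(x)$, where $v_\pm=(1\pm v)/2$. Ordinary schedules take the values $\pm1$.

**Definition.** A point $\tau\in\Delta_N$, with schedule $u$, is a *trap* if

(a) the gradient of $J_N$ vanishes at $\tau$ and its Hessian there is positive definite;

(b) there is $\varepsilon>0$ such that $J(v)>J(u)$ for every relaxed schedule $v\ne u$ with $\max_t\big|\int_0^t(v-u)\big|<\varepsilon$.

By (b), inserting any number of arcs of small total length raises the cost, even if the old switching times are slightly readjusted. In particular, neither the descent step nor the insertion step of [8] finds an improvement at a trap.

Our traps are built on the double integrator

$$\dot q=y,\qquad\dot y=v,\qquad q(0)=y(0)=0,\tag{4}$$

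and two lemmas are needed. Call a functional of $v$ *basic* if it has one of the forms

$$\int_0^1h\,dt,\qquad\int_0^1(1-t)\,(v_+h_++v_-h_-)\,dt,\tag{5}$$

where $h$ and $h_\pm$ are real entire functions of $(t,q,y)$. When these functions are polynomials, give $t$ and $y$ weight 1 and $q$ weight 2. The first functional then receives the weight of $h$ plus 1, and the second receives the larger weight of $h_\pm$ plus 2.

**Lemma 2.1.** Let $\Phi$ be a polynomial, without constant term, in finitely many basic functionals.

(i). There is a system with entire $f_\pm$ and $L$ such that, for every relaxed schedule, the solution exists on $[0,1]$ and the cost equals $\Phi$.

(ii). Suppose that all the functions in Eq. (5) are polynomials and that $\Phi$ has weight at most $D$. Then one can take $f_\pm(x)=A_\pm x$ and $L$ linear, with every product of $D$ matrices from $\{A_+,A_-\}$ equal to zero.

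**Proof.** (i). Take $t,q,y$ as states. For a functional of the first form, add a state $\mu_j$ with $\dot\mu_j=h$. For one of the second form, add states $z_j$ and $\mu_j$, with $\dot z_j=h_\pm$ in mode $\pm$ and $\dot\mu_j=z_j$. All states start at zero. The equations are triangular, so solutions exist, and $\mu_j(1)$ is the $j$th functional. Since $\dot\mu_j$ does not depend on the mode,

$$L=\sum_j\frac{\partial\Phi}{\partial\mu_j}(\mu)\,\dot\mu_j$$

is a single function of the state. Its integral is $\Phi(\mu(1))$.

(ii). Give $\mu_j$ the weight of its functional, and $z_j$ one less. Differentiation along either mode lowers the weight of a polynomial by at least one, and $L$ has weight at most $D-1$. Let $x$ be the vector of all monomials of weight at most $D-1$. It obeys linear equations in both modes, $L$ is linear in it, and any $D$ differentiations annihilate it. ■

Along Eq. (4), the quantity $\alpha=q-y^2/2$ is constant in mode $+$, and $\beta=q+y^2/2$ is constant in mode $-$. The next lemma shows that restricting their values forces a relaxed schedule to be an ordinary one.

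**Lemma 2.2.** Let $\mathcal A$ and $\mathcal B$ be finite sets of reals with $\max\mathcal A<\min\mathcal B$. Call a point $(q,y)$ a *corner* if $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Let $\dot q=y$ and $\dot y=v\in[-1,1]$ on a compact interval, with any initial state. Suppose that, almost everywhere,

$$v>-1\ \Rightarrow\ \alpha\in\mathcal A,\qquad\qquad v<1\ \Rightarrow\ \beta\in\mathcal B.$$

Then corners are visited at finitely many times. On each remaining interval, $v$ is almost everywhere equal to one constant, $+1$ or $-1$.

**Proof.** There are finitely many corners, and $y^2=\beta-\alpha>0$ at each. Hence $q$ is strictly monotone near the time of a visit. The set of visiting times is therefore discrete and closed, and so finite.

Each remaining interval is covered by the open sets $\{\alpha\notin\mathcal A\}$ and $\{\beta\notin\mathcal B\}$. Almost everywhere, $v=-1$ on the first and $v=1$ on the second. The two sets are thus disjoint, and by connectedness one of them is the whole interval. ■

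We can now construct the traps.

**Proposition 2.1.** For every integer $r\ge2$ there are matrices $A_\pm$, an initial state and a linear $L$ with the following properties.

(i). Every product of $4r+4$ matrices from $\{A_+,A_-\}$ is zero.

(ii). For every $N\ge1$, the set $\Delta_N$ contains at least $r^N$ traps of cost $0$, while $\inf J_N\le-1$.

(iii). At each of these traps, all arcs have length at least $c/N$, and all eigenvalues of the Hessian are at least $cN^{-4r-7}$. Here $c>0$ depends only on $r$.

**Proof.** Let $\mathcal A=\{0,-1,\dots,-(r-1)\}$ and $\mathcal B=\{2,\dots,r+1\}$. Put $s=q(1)=\int_0^1y\,dt$, and define

$$P=\int_0^1(1-t)\Big[v_+\prod_{a\in\mathcal A}(\alpha-as)^2+v_-\prod_{b\in\mathcal B}(\beta-bs)^2\Big]dt,\qquad J=(1+4s)P.\tag{6}$$

Expanding in powers of $s$ shows that $J$ is a polynomial of weight at most $4r+4$ in basic functionals. Lemma 2.1 supplies the system and proves (i).

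For $v\equiv-1$ we have $s=-1/2$ and $\beta\equiv0$, so that

$$J=-\tfrac12\big((r+1)!/2^r\big)^2<-1.$$

This schedule belongs to the closure of every $\Delta_N$, and hence $\inf J_N\le-1$. The rest of the proof has three steps.

(I). *Construction of $r^N$ zeros of $P$.* Set $c_0=0$. For $1\le i\le N$, choose $c_i\in\mathcal B$ if $i$ is odd and $c_i\in\mathcal A$ if $i$ is even. Put

$$Y_i=(-1)^{i+1}\sqrt{|c_i-c_{i-1}|}\quad(1\le i\le N),\qquad Y_{N+1}=(-1)^N\sqrt{2|c_N-1|}.$$

Run Eq. (4) in mode $+$ until $y=Y_1$, then in mode $-$ until $y=Y_2$, and so on, stopping when $y=Y_{N+1}$ on arc $N$. Since $\beta-\alpha=y^2$, induction shows that the conserved quantity on arc $i$ equals $c_i$. The final position is $q=1$.

Every $|Y_i|$ lies in $[\sqrt2,\sqrt{2r}]$, so every arc has duration in $[\sqrt2,2\sqrt{2r}]$. Let $R$ be the total duration. Divide time and $y$ by $R$, and divide $q$ by $R^2$. This gives a point $\tau\in\Delta_N$ with $s=R^{-2}$, whose conserved quantity on arc $i$ is $c_is$. Therefore $P=J=0$.

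The schedule determines the numbers $c_i$, so the $r^N$ points are distinct. Since $R$ is of order $N$, all arc lengths, all $|y(\tau_i)|$ with $i\ge1$, and $|y(1)|$ are of order $1/N$. Also, $s$ is of order $N^{-2}$.

(II). *Property (b).* We claim that for each $\delta>0$, only finitely many relaxed schedules satisfy $P=0$ and $s\ge\delta$.

Take such a schedule and undo the scaling above, with $R=s^{-1/2}$. The resulting trajectory starts at the origin, ends at $q=1$, has duration at most $\delta^{-1/2}$, and satisfies the hypothesis of Lemma 2.2. It therefore starts in mode $+$ and switches only at corners.

The time between consecutive switches is a nonzero difference of the $y$-coordinates of two corners, so it is bounded below. Thus there are finitely many possible sequences of switching corners, and each determines the trajectory up to its last switch. On the last arc $q$ is quadratic in time, so the condition $q=1$ leaves at most two values of $R$. This proves the claim.

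Let $u$ be one of the schedules from (I). If $v$ is close to $u$ in the sense of (b), then $s(v)\ge s(u)/2>0$. Hence $J(v)\ge0$, with equality only if $P(v)=0$. By the claim, a sufficiently small $\varepsilon$ excludes every such zero other than $u$.

(III). *Property (a).* For switching times near $\tau$, let $\gamma_i$ be the conserved quantity on arc $i$, and let $y_i=y(\tau_i)$. These quantities and $s$ are polynomials in the switching times. Eq. (6) takes the form

$$J_N=\sum_{i=0}^N\kappa_i\,(\gamma_i-c_is)^2,\tag{7}$$

where $\kappa_i$ is the product of $1+4s$, the integral of $1-t$ over arc $i$, and the remaining $r-1$ squared factors. At $\tau$ we have $\kappa_i\ge cN^{-2}s^{2r-2}\ge c'N^{-4r+2}$. In particular, the gradient vanishes.

Let a prime on a function of the switching times denote its derivative at $\tau$ in a direction $\zeta\in\mathbb R^N$. Put

$$e=\max_i|\gamma_i'-c_is'|,\qquad\eta=\frac{s'}{2s}.$$

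By Eq. (7), the Hessian form at $\zeta$ is at least $2e^2\min_i\kappa_i$. We now bound $\zeta$ in terms of $e$.

Differentiating $y_i^2=(-1)^{i+1}(\gamma_i-\gamma_{i-1})$ gives $2y_iy_i'=2\eta y_i^2+O(e)$, that is, $y_i'=\eta y_i+O(Ne)$. Since $\tau_i-\tau_{i-1}=(-1)^{i+1}(y_i-y_{i-1})$ and $y_0=0$, summation yields

$$\zeta_i=\eta\tau_i+O(N^2e).\tag{8}$$

Multiplying all switching times by $\lambda$ replaces $q(t)$ by $\lambda^2q(t/\lambda)$, with the last arc extended if necessary. The derivative of $s$ in the direction $\tau$ is therefore $2s-y(1)$. Moreover, $|\partial s/\partial\tau_i|=2(1-\tau_i)\le2$. Eq. (8) now gives

$$2\eta s=s'=\eta\,(2s-y(1))+O(N^3e).$$

As $|y(1)|$ is of order $1/N$, we obtain $\eta=O(N^4e)$. Then $\zeta_i=O(N^4e)$, and $\|\zeta\|^2=O(N^9e^2)$. The Hessian form is thus at least a constant times $N^{-4r-7}\|\zeta\|^2$. This proves (a) and (iii). ■

The insertion derivative of [8] can be read off Eq. (6). Inserting the other mode for a time $\lambda$ changes $s$ and the conserved quantities by $O(\lambda)$, so the old arcs contribute only $O(\lambda^2)$. The derivative for an insertion at time $t$ is therefore $(1+4s)(1-t)$ times the product in Eq. (6) that belongs to the inserted mode. It is positive except at finitely many times.

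The next assertion shows that exponential growth is the most that this class of systems allows.

**Proposition 2.2.** If $J_N$ is a polynomial of degree at most $D\ge2$, then $\nu(N)\le(D-1)^N$. This applies for every $N$ when the modes and $L$ are linear and every product of $D$ mode matrices vanishes.

**Proof.** Take any finite set of strict local minimizers. Surround them by disjoint closed balls in $\Delta_N$, with $J_N$ larger on each boundary than at the center. For small $\omega\in\mathbb R^N$, the function $J_N(\tau)-\omega^T\tau$ has a minimizer in the interior of each ball. By Sard's theorem, we may take $\omega$ to be a regular value of $\nabla J_N$. These minimizers are then nonsingular solutions of $N$ polynomial equations of degree at most $D-1$. Bézout's theorem bounds their number by $(D-1)^N$.

For the second claim, Picard iteration expresses $x(t)$ through iterated integrals of the mode indicators of order less than $D$. On each arc these are polynomials in $(t,\tau)$ of degree less than $D$. One more integration gives $J_N$. ■

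## III. Analytic Modes

If the data are analytic and the solutions exist on $[0,1]$, then $\nu(N)$ is finite for each $N$, by the finiteness principle stated in Section IV. This section shows that its growth nevertheless obeys no bound. The idea is to confine the schedule to square waves and to test their phase against a function that has a separate, very high frequency reserved for each prime.

**Proposition 3.1.** Let $(M_N)$ be any sequence of positive integers. There is a system with entire $f_\pm$ and $L$, whose solutions exist on $[0,1]$, with the following property. Whenever $N=2k$ with $k$ an odd prime, $\Delta_N$ contains at least $M_N$ traps of cost $0$, while $\inf J_N\le-1$.

**Proof.** For each odd prime $k$, choose a power $n_k$ of $k$ with $n_k/k>M_{2k}$. The function

$$g(t)=\sum_ke^{-n_k^2}\cos(2\pi n_kt)$$

is entire. Consider the basic functionals

$$s=\int_0^1y\,dt,\qquad m=\int_0^1q\,dt,\qquad w=\int_0^1y\,g\,dt.$$

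Put $\tilde y=y-s$ and $\tilde q=q-st$. This pair obeys the differential equations in Eq. (4), with $\tilde q(0)=\tilde q(1)=0$. Define

$$\tilde\alpha=\tilde q-\tfrac12\tilde y^2,\quad\tilde\beta=\tilde q+\tfrac12\tilde y^2,\quad\alpha_*=-\tfrac12s^2,\quad\beta_*=2m-s+\tfrac12s^2,$$

and let

$$P=w^2+\int_0^1(1-t)\big[v_+(\tilde\alpha-\alpha_*)^2+v_-(\tilde\beta-\beta_*)^2\big]dt,\qquad J=72(1+4s)P.\tag{9}$$

Lemma 2.1(i) realizes this cost. For $v\equiv-1$ we have $s=-1/2$ and $\tilde\beta-\beta_*=1/8-7/24=-1/6$, so $J\le-1$. We will also use the following identity, which holds for every $v$:

$$\tilde\alpha(1)-\alpha_*=y(1)\big(s-\tfrac12y(1)\big).\tag{10}$$

(I). *Construction of the zeros.* Fix an odd prime $k$, and set $\lambda=1/(4k)$. For $\theta\in(0,2\lambda)$, let $u_\theta$ be the schedule with $\tau_i=\theta+2\lambda(i-1)$, $i=1,\dots,2k$. Then $s=\theta-\lambda$, so $1+4s>0$. The function $\tilde y$ is a triangular wave of period $1/k$ between $-\lambda$ and $\lambda$.

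By periodicity, $\tilde\alpha=\tilde\alpha(0)=\alpha_*$ on all $+$ arcs, and $\tilde\beta=\alpha_*+\lambda^2$ on all $-$ arcs. The mean of $\tilde q$ is the average of these two constants, and it also equals $m-s/2$. Hence $\beta_*=\alpha_*+\lambda^2$, and the integral in Eq. (9) vanishes. Next,

$$\tilde y(t)=\frac{8\lambda}{\pi^2}\sum_{j\ \mathrm{odd}}\frac{\cos(2\pi jk(t-\theta))}{j^2}.$$

The only frequency of $g$ divisible by $k$ is $n_k$, and $n_k/k$ is odd. Therefore

$$w(u_\theta)=C_k\cos(2\pi n_k\theta),\qquad C_k>0.\tag{11}$$

This function has $n_k/k$ zeros in $(0,2\lambda)$, all of them simple. Discarding $\theta=\lambda$ leaves at least $M_{2k}$ zeros, each with $0<|s|<\lambda$. Fix one of them.

(II). *Property (b).* Near $u_\theta$ we have $J\ge0$, with equality only if $P=0$. Let $v$ be close to $u_\theta$ with $P(v)=0$. Then $\hat\lambda=\sqrt{\beta_*-\alpha_*}$, evaluated at $v$, is close to $\lambda$. Lemma 2.2 applies to $(\tilde q,\tilde y)$ with $\mathcal A=\{\alpha_*\}$ and $\mathcal B=\{\beta_*\}$. Thus $v$ is an ordinary schedule that switches only when $|\tilde y|=\hat\lambda$.

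By closeness, $|\tilde y|<\hat\lambda$ and $\tilde\beta\ne\beta_*$ at $t=0$ and at $t=1$. Hence $v=1$ near both ends, and $\tilde\alpha(1)=\alpha_*$. If $|\tilde y|$ ever exceeded $\hat\lambda$, it would keep increasing until $t=1$, which is impossible. So $\tilde y$ is a triangular wave between $\pm\hat\lambda$.

Since $y(1)$ is small and $s$ stays away from zero, Eq. (10) gives $y(1)=0$. The wave therefore completes a whole number of periods. This number, $1/(4\hat\lambda)$, is close to $k$, so it equals $k$. Consequently $v=u_{\hat\theta}$ with $\hat\theta$ close to $\theta$, and Eq. (11) forces $\hat\theta=\theta$.

(III). *Property (a).* Let $\gamma_i$ be the conserved value of $\tilde\alpha$ or $\tilde\beta$ on arc $i$. Near $u_\theta$, the function $J_N$ is a combination, with positive smooth coefficients, of the squares of $w$, of $\gamma_i-\alpha_*$ for even $i$, and of $\gamma_i-\beta_*$ for odd $i$. All these quantities vanish at $u_\theta$. It suffices to show that a direction $\zeta$ annihilating all their derivatives is zero.

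We have $\tilde y(\tau_i)^2=|\gamma_i-\gamma_{i-1}|$, so all the numbers $|\tilde y(\tau_i)|$ have the same derivative along $\zeta$. The length of an interior arc is the sum of two of them. Hence $\zeta_{i+1}-\zeta_i$ is a constant $d$.

By Eq. (10) and $s\ne0$, the derivative of $y(1)$ along $\zeta$ is zero. Since

$$y(1)=1-2\sum_{j=1}^k(\tau_{2j}-\tau_{2j-1}),$$

we get $d=0$. Thus $\zeta$ merely shifts $\theta$. The zero in Eq. (11) is simple, so $\zeta=0$. ■

## IV. Extensions: The State Dimension

The systems above use auxiliary states. If we ask only for local minima of $J_N$, without property (b), the smallest dimension that allows exponential growth can be identified.

**Planar systems.** Here the state merely records the time spent in each mode.

**Proposition 4.1.** Let $f_+=(1,0)^T$, $f_-=(0,1)^T$ and $x_0=0$. For every integer $r\ge2$ there is a polynomial $L$ of degree at most $4r+1$ such that, for every $N\ge1$, the function $J_N$ has at least $r^N$ local minimizers in $\Delta_N$ with positive definite Hessian.

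**Proof.** Write $x=(a,b)$, and set

$$G(a,b)=b\,(a-b)\prod_{\rho=2}^{r+1}(a-\rho b)^2(b-\rho a)^2.$$

Choose a homogeneous polynomial $\Psi$ of degree $4r+3$ with $\Psi_b-\Psi_a=G$, and let $L=\Psi_{ab}$. Then $L$ is the time derivative of $\Psi_b$ in mode $+$, and of $\Psi_a$ in mode $-$. Integrating arc by arc gives

$$J_N=\sum_{i=1}^N(-1)^{i+1}G(x(\tau_i))+E,\tag{12}$$

where $E=\Psi_b(x(1))$ for even $N$, and $E=\Psi_a(x(1))$ for odd $N$.

Let $c_i=a(\tau_i)$ for odd $i$, and $c_i=b(\tau_i)$ for even $i$. Then $c_0=0$ and $\tau_i=c_i+c_{i-1}$. So $c_1,\dots,c_N$ are linear coordinates on $\Delta_N$, and $c_{N+1}=1-c_N$.

Choose any $\rho_2,\dots,\rho_{N+1}\in\{2,\dots,r+1\}$, and impose $c_i=\rho_ic_{i-1}$ for $2\le i\le N+1$. Together with $c_N+c_{N+1}=1$, this determines a point of $\Delta_N$. Different choices give different points.

The term $i=1$ in Eq. (12) vanishes identically, because $b(\tau_1)=0$. Near the chosen point, the term with index $i\ge2$ equals $\kappa_i(c_i-\rho_ic_{i-1})^2$ with $\kappa_i>0$, since $a-b$ has the sign $(-1)^{i+1}$ there.

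Finally, $E$ depends only on $c_N$. Put $\rho=\rho_{N+1}$. For even $N$, we have $dE/dc_N=G_b(1-c_N,c_N)$, and locally $G=\kappa(a-\rho b)^2$ with $\kappa>0$. For odd $N$, we have $dE/dc_N=-G_a(c_N,1-c_N)$, and locally $-G=\kappa(b-\rho a)^2$ with $\kappa>0$. In both cases the first derivative of $E$ vanishes at the chosen point, and the second equals $2\rho(1+\rho)\kappa>0$.

Hence the gradient of $J_N$ vanishes, and its Hessian is a sum of positive semidefinite forms. A vector $\zeta$ in its kernel satisfies $\zeta_N=0$ and $\zeta_i=\rho_i\zeta_{i-1}$ for $2\le i\le N$. So $\zeta=0$. ■

For this system, Proposition 2.2 gives $\nu(N)\le(4r+1)^N$.

**Scalar systems.** We use the o-minimality of the structure $\mathbb R_{\rm an}$, generated by polynomials and by analytic functions restricted to compact boxes (see [7]). It implies that a countable definable set is finite, and that the finite members of a definable family have bounded cardinality. The strict local minimizers of a definable function on a definable set form a countable definable set. Their number is therefore bounded uniformly in any definable family of such problems.

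**Proposition 4.2.** Let $n=1$, and let $f_\pm$ and $L$ be real-analytic on $\mathbb R$. Suppose that the trajectories of all schedules exist on $[0,1]$ and stay in one compact interval $I$. Then $\nu(N)\le CN^C$ for all $N\ge1$, where $C$ does not depend on $N$.

**Proof.** The function $J_N$ is constant if $L$ is constant, if $f_+\equiv f_-$, or if $x_0$ is a common equilibrium. Exclude these cases. Let $\tau$ be a strict local minimizer, and write $x_i=x(\tau_i)$.

The Hamiltonian $pf_u(x)+L(x)$ is constant on each arc. By Eq. (3) it has no jumps, so it equals one constant $H$. Eq. (3) also shows that, at each switch, either $p(\tau_i)=0$ and thus $L(x_i)=H$, or else $x_i$ lies in the finite set $Z=\{z\in I:f_+(z)=f_-(z)\}$.

A common equilibrium cannot be reached. Every other point of $Z$ can be crossed in only one direction, and hence at most once. Therefore $L(x_i)=H$ at all but at most $|Z|$ switches.

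Call an arc *idle* if $x$ is constant on it. On such an arc, $L=H$. If two arcs were idle, moving time from one to the other would leave the cost unchanged, contradicting strictness. So at most one arc is idle. On every other arc $x$ is strictly monotone, and the mode and the endpoints determine the duration.

The derivative of $L$ has finitely many zeros in $I$. By Rolle's theorem there is $\delta>0$, independent of $H$, such that any three distinct solutions of $L=H$ in $I$ span an interval of length at least $\delta$. Let $V$ bound $|f_\pm|$ on $I$.

Suppose that $L(x_{i-1})=L(x_i)=L(x_{i+1})=H$, and that arcs $i-1$ and $i$ are not idle. Then either $x_{i+1}=x_{i-1}$, or $\tau_{i+1}-\tau_{i-1}\ge\delta/V$. The second alternative occurs for at most $2V/\delta$ indices. Thus $x_{i+1}=x_{i-1}$ for all but a bounded number of indices.

It follows that the schedule splits into a bounded number of consecutive groups. Each group is either one arc or a repetition of one closed cycle of two arcs. There are only polynomially many *patterns*, meaning lists of group types, modes and repetition counts.

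Fix a pattern, and restrict $J_N$ to the schedules having that pattern, with every cycle closed. The unknowns are a bounded number of durations, whose sum is at most $1$. The constraints say that the cycles close and that the total time is $1$. The cost is the sum of the costs of the groups, with each cycle counted by its number of repetitions.

These expressions involve a bounded number of flows, and they are analytic near the compact simplex of durations. The repetition counts enter only as linear coefficients, which we may regard as real parameters. Hence, for all $N$ together, the restricted problems belong to finitely many definable families. Each restricted problem has a uniformly bounded number of strict local minimizers, and $\tau$ is such a minimizer for its own pattern. Summing over the patterns completes the proof. ■

## V. Conclusions

This paper studied how the number of local minima of a fixed switching-time problem can grow with the number of switches. The growth is at most polynomial for scalar analytic systems with bounded trajectories. It is exponential in the worst case for nilpotent linear modes with a linear running cost, and it obeys no bound for analytic modes. In the last two cases the minima can be suboptimal and can resist every sufficiently small insertion. The local character of the guarantees for the gradient and insertion method of [8] therefore cannot be removed without further assumptions.

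These are worst-case counts, and they do not assert that global optimization is computationally hard. Our running costs are not positive definite, and we do not know whether exponential growth occurs for linear modes with the cost $\frac12\|x\|^2$ used in the numerical example of [8]. We also leave open whether an exponential upper bound holds for linear modes that are not nilpotent, and what the least dimension is that supports exponentially many traps.
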